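# A SHORT PROOF FOR EPSILON-BEST ARM IDENTIFICATION WITH FUSED FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a structured bandit with unaligned fused feedback, rewards and duels depend on two unrelated parameters, and the learner seeks arms that are ε-optimal for both. Anonymous (2026) introduced WIT-BOTELIM for this task and bounded its sample complexity by importing the confidence theorem and the phase analysis of Jun et al. (2021). We give a short, self-contained proof of the same guarantee for the same algorithm and tuning constants. The key observation is that the batches of WIT-BOTELIM are large enough for a Newton-type map to send the desired confidence polytope into itself. Checking this takes one scalar Bernstein bound and one Cauchy–Schwarz inequality, with no covering argument or matrix perturbation. The proof needs no norm bound on the features. We also shorten the proof of the accompanying lower bound.

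## 1 INTRODUCTION

A learner can evaluate a candidate by asking for a rating or by comparing it with another candidate, and the two kinds of feedback need not agree. Anonymous (2026), henceforth *the source*, models this with a linear reward channel and a logistic dueling channel, each with its own parameter. Its main result (Theorem 3 there and here) states that the phased elimination algorithm WIT-BOTELIM finds one or all of the jointly ε-optimal arms within an instance-dependent number of queries.

The difficulty lies in the dueling channel. The algorithm needs the logistic maximum likelihood estimator (MLE) to be accurate in each direction at the scale set by the Fisher information, losing neither a dimension factor nor a worst-case curvature factor. The source obtains this from a general theorem of Jun et al. (2021). We show that an elementary argument suffices.

**Main contributions.** First, we identify slack in the batch sizes. At failure probability $e^{-\lambda}$ per direction, the general theorem handles designs with leverage of order $1/(d+\lambda)$. Every dueling batch of WIT-BOTELIM has the smaller leverage $O(1/(d\lambda))$. In this regime a direct fixed-point argument gives the confidence bound (Lemma 4), and this single bound serves the burn-in, the gap estimates and the witness test.

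Second, we reduce the elimination logic to one deterministic statement (Lemma 2). An undecided arm has its gap and the threshold ε in the same short interval, which gives both the stopping phase and the main constraint on the sampled directions.

Finally, we prove the source's lower bound without regularizing the sampling proportions (Theorem 1). This proof is independent of the upper bound.

### 1.1 LITERATURE REVIEW

**Structured best arm identification.** Phased elimination driven by experimental design was developed for linear bandits by Soare et al. (2014) and Fiez et al. (2019), and for logistic bandits by Jun et al. (2021). The model, the algorithm and both theorems below are due to the source. We keep its outline of a good event followed by a deterministic envelope. We know of no other proof of its upper bound.

**Logistic confidence bounds.** The closest bound is Theorem 1 of Jun et al. (2021), which refines Li et al. (2017). The use of $|\ddot\mu|\le\dot\mu$ in this setting comes from Bach (2010) and Faury et al. (2020). Bae & Lee (2026) obtain directional bounds for a sample-split one-step estimator, whereas WIT-BOTELIM uses the MLE.

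**Fixed-point arguments.** Locating an estimator as a fixed point is an established technique. Ravikumar et al. (2011) use it on an $\ell_\infty$ ball, and Kuchibhotla (2018) develops it for smooth M-estimators. The nearest precedent for Lemma 4 is Chen (2023), who bounds pairwise errors in the Bradley–Terry model by following preconditioned gradient descent from the true parameter. That bound carries a dynamic-range factor and a graph-dependent condition on the remainder. Here the remainder is controlled by the standard identity that leverage scores sum to $d$. For recent work on general comparison graphs, see Han et al. (2026) and Yang & Ma (2026).

## 2 PROBLEM FORMULATION

There are $K$ arms with known features $x_1,\dots,x_K\in\mathbb R^d$. We assume that $\Phi:=\{x_j-x_k:j<k\}$ spans $\mathbb R^d$, and write $N:=|\Phi|$. A reward query of arm $i$ returns $x_i^\top\theta_R$ plus conditionally centered 1-sub-Gaussian noise. A dueling query with difference vector $\phi\in\Phi$ returns a fresh Bernoulli$(\mu(\phi^\top\theta_D))$ variable, where $\mu(a)=1/(1+e^{-a})$.

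For a modality $m\in\{R,D\}$, let $\bar m$ be the other one. Define
$$\Delta_{m,i}:=\max_j(x_j-x_i)^\top\theta_m,\qquad \Delta_i:=\max_m\Delta_{m,i},\qquad \mathcal S_\varepsilon:=\{i:\Delta_i<\varepsilon\}.$$
In mode $q=\mathrm{all}$, the correct output is $\mathcal S_\varepsilon$. In mode $q=\mathrm{one}$, it is any element of $\mathcal S_\varepsilon$, or $\emptyset$ if there is none. An algorithm is $(\varepsilon,\delta)$-PAC if, for all $(\theta_R,\theta_D)$, it stops almost surely and is correct with probability at least $1-\delta$. Its number of queries is $\tau$.

A design $\nu$ is a probability distribution on the queries of one modality. Put
$$M_R(\nu):=\sum_i\nu_ix_ix_i^\top,\qquad M_D(\nu):=\sum_\phi\nu_\phi\phi\phi^\top,\qquad H_D(\nu,\vartheta):=\sum_\phi\nu_\phi\dot\mu(\phi^\top\vartheta)\phi\phi^\top,$$
and $\mathfrak D_m:=\{\nu:M_m(\nu)\succ0\}$. We write $\|y\|_A^2:=y^\top Ay$ and, for a finite set, $\|\mathcal Y\|_A^2:=\max_{y\in\mathcal Y}\|y\|_A^2$.

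### 2.1 LOWER BOUND

Let kl denote binary relative entropy. For $i\in\mathcal S_\varepsilon$, define
$$H_i^m:=\inf_{\nu\in\mathfrak D_m}\max_{k\ne i}\frac{\|x_k-x_i\|^2_{M_m(\nu)^{-1}}}{(\varepsilon-(x_k-x_i)^\top\theta_m)^2}.$$

**Theorem 1 (Lower bound; Anonymous, 2026).** *Let the reward noise be standard Gaussian and let $s:=|\mathcal S_\varepsilon|\ge1$. In mode* one *with $0<\delta<1/(s+1)$, every $(\varepsilon,\delta)$-PAC algorithm has*
$$\mathbb E[\tau]\ge2\,\mathrm{kl}\Big(\frac{1-\delta}s,\delta\Big)\min_{i\in\mathcal S_\varepsilon}(H_i^R+4H_i^D).$$
*In mode* all *with $0<\delta<1/2$, it has*
$$\mathbb E[\tau]\ge2\,\mathrm{kl}(1-\delta,\delta)\Big[\max_{i\in\mathcal S_\varepsilon}H_i^R+4\max_{i\in\mathcal S_\varepsilon}H_i^D\Big].$$

The proof is in Appendix A.

## 3 WIT-BOTELIM AND ITS GUARANTEE

We first restate the algorithm with the source's constants.

**Parameters.** Let $\gamma_r:=\gamma2^{-r}$. For the burn-in (index $0$) and the phases $r\ge1$, set
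$$\alpha_0:=\frac\delta2,\qquad \ell_0:=\log\frac{2N(2+N)}{\alpha_0},\qquad \Gamma_0:=64\Big(d\log6+\log\frac{2+N}{\alpha_0}\Big),$$
$$\alpha_r:=\frac{3\delta}{4\pi^2r^2},\qquad \ell_r:=\log\frac{2\max\{K,N\}(2+N)}{\alpha_r},\qquad \Gamma_r:=64\big(d\log6+\ell_r+\log(2+N)\big).$$
With $\lambda_r:=\log(2N/\alpha_r)$, we have
$$\Gamma_r\ge64d\quad\text{and}\quad\ell_r\ge\lambda_r\qquad(r\ge0).\tag{1}$$

**Designs.** The two design problems are
$$P_R(\mathcal Y):=\inf_{\nu\in\mathfrak D_R}\|\mathcal Y\|^2_{M_R(\nu)^{-1}},$$
$$P_{D,r}(\mathcal Y,\vartheta):=\min_{\nu\in\mathfrak D_D}\max\Big\{\Gamma_r\|\Phi\|^2_{H_D(\nu,\vartheta)^{-1}},\ \frac{2.4^2}{\gamma_r^2}\|\mathcal Y\|^2_{H_D(\nu,\vartheta)^{-1}}\Big\}.$$
Both values are defined as $0$ when $\mathcal Y=\emptyset$. The source takes the infimum to be attained. If it is not, use a design within a factor 2 of it, together with that design's value. This changes only a constant in the cost.

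**Batches.** A *batch of weight $t$* from a design with matrix $M$ consists of $n=\lceil\max\{d^2/\zeta,(1+\zeta)t\}\rceil$ queries. They are fixed in advance by a rounding subroutine whose specification is
$$\text{information matrix of the batch}\ \succeq\ \frac n{1+\zeta}M\ \succeq\ tM.\tag{2}$$
For $M=M_R(\nu)$, $M_D(\nu)$ and $H_D(\nu,\vartheta)$, the information matrices are, respectively,
$$V_R:=\sum_sx_{i_s}x_{i_s}^\top,\qquad\sum_s\phi_s\phi_s^\top,\qquad V_D(\vartheta):=\sum_s\dot\mu(\phi_s^\top\vartheta)\phi_s\phi_s^\top.$$
The analysis applies to any such subroutine, and Appendix B.5 constructs one. The confidence radii of the phase-$r$ batches are
$$\mathrm{CR}_{R,r}(\phi):=\sqrt{2\lambda_r}\,\|\phi\|_{V_R^{-1}},\qquad \mathrm{CR}_{D,r}(\phi):=3.6\sqrt{\lambda_r+\log(2+N_r)}\,\|\phi\|_{V_D(\widehat\theta_{D,r})^{-1}},$$
where $N_r$ counts the distinct vectors in the dueling batch.

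**Algorithm 1 (WIT-BOTELIM; Anonymous, 2026).** The inputs are the arms, $\varepsilon,\delta,\kappa_0,\zeta$, the mode $q$, and $\gamma\in(0,1)$.

Start with $C_1=W_{m,0}=[K]$ and $K_{m,1}=\emptyset$. Draw a dueling batch of weight $t_0:=3d\Gamma_0\ell_0/\kappa_0$ from a design $\nu_0$ minimizing $\|\Phi\|^2_{M_D(\nu)^{-1}}$, and let $\widehat\theta_{D,0}$ be its MLE. Then run the following phases $r=1,2,\dots$, performing each step for both modalities.

1. *Targets.* Set $G_{m,r}:=C_r\setminus K_{\bar m,r}$ and $\mathcal Y_{m,r}:=\{x_j-x_i:i\in G_{m,r},\ j\in W_{m,r-1},\ j\ne i\}$. If $\mathcal Y_{m,r}=\emptyset$, skip steps 2–3 for $m$ and carry over its estimate and witness set.
2. *Sampling.* Draw a fresh batch from the optimizing design, with weight
$$t_{R,r}:=\frac{2P_R(\mathcal Y_{R,r})}{\gamma_r^2}\log\frac{2|\mathcal Y_{R,r}|}{\alpha_r},\qquad t_{D,r}:=3\ell_rP_{D,r}(\mathcal Y_{D,r},\widehat\theta_{D,r-1}).$$
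From this batch alone, compute $\widehat\theta_{R,r}$ by least squares or $\widehat\theta_{D,r}$ by maximum likelihood.
3. *Witnesses.* Obtain $W_{m,r}$ from $W_{m,r-1}$ by deleting each $j$ for which some $k\in W_{m,r-1}$ has $(x_k-x_j)^\top\widehat\theta_{m,r}>\mathrm{CR}_{m,r}(x_k-x_j)$.
4. *Intervals.* For $i\in G_{m,r}$, set $\widehat\Delta_{m,i}:=\max_{j\in W_{m,r}}(x_j-x_i)^\top\widehat\theta_{m,r}$, $L_{m,i}:=\max\{0,\widehat\Delta_{m,i}-\gamma_r\}$ and $U_{m,i}:=\widehat\Delta_{m,i}+\gamma_r$.
5. *Bottlenecks.* Set $K^+_{m,r}:=K_{m,r}\cup\{i\in G_{R,r}\cap G_{D,r}:U_{\bar m,i}<L_{m,i}\}$. The fused interval $[L_i,U_i]$ of $i\in C_r$ is $[L_{m,i},U_{m,i}]$ if $i\in K^+_{m,r}$ for some $m$, and $[\max_mL_{m,i},\max_mU_{m,i}]$ otherwise.
6. *Decisions.* Accept $i\in C_r$ if $U_i<\varepsilon$, and reject it if $L_i\ge\varepsilon$. The undecided arms form $C_{r+1}$, and $K_{m,r+1}:=K^+_{m,r}\cap C_{r+1}$.
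7. *Stopping.* In mode one, return an accepted arm as soon as there is one. Otherwise, if $C_{r+1}=\emptyset$, return the set of all arms accepted so far.

### 3.1 FUSED ELIMINATION

Call phase $r$ *accurate* if each modality sampled in it satisfies
$$|y^\top(\widehat\theta_{m,r}-\theta_m)|\le\gamma_r\quad(y\in\mathcal Y_{m,r}),\qquad|\phi^\top(\widehat\theta_{m,r}-\theta_m)|\le\mathrm{CR}_{m,r}(\phi)\quad(\phi\in\Phi).\tag{3}$$
The next lemma, proved in Appendix B.2, contains all we need about steps 3–6.

**Lemma 2 (Fused elimination).** *If phases $1,\dots,r$ are accurate, then every arm accepted in phase $r$ lies in $\mathcal S_\varepsilon$ and every rejected arm lies outside it. Moreover,*
$$|\Delta_i-\varepsilon|\le2\gamma_r\quad(i\in C_{r+1}),\qquad\Delta_{\bar m,i}-\Delta_{m,i}\le4\gamma_r\quad(i\in G_{m,r+1}).\tag{4}$$

### 3.2 UPPER BOUND OF WIT-BOTELIM

Let $\overline G_{m,1}:=[K]$ and, for $r\ge2$,
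$$\overline G_{m,r}:=\{i:\Delta_i\le\varepsilon+2\gamma_{r-1},\ \Delta_{\bar m,i}-\Delta_{m,i}\le4\gamma_{r-1}\}.$$
Put $\overline{\mathcal Y}_{m,r}:=\{x_j-x_i:i\in\overline G_{m,r},\ j\ne i\}$, $\overline P_{R,r}:=P_R(\overline{\mathcal Y}_{R,r})$ and $\overline P_{D,r}:=P_{D,r}(\overline{\mathcal Y}_{D,r},\theta_D)$.

If $q=\mathrm{one}$ and $\mathcal S_\varepsilon\ne\emptyset$, let $\rho_q:=\max_i(\varepsilon-\Delta_i)$. In all other cases let $\rho_q:=\min_i|\Delta_i-\varepsilon|$. Finally, let $R_q:=\min\{r\ge1:2\gamma_r<\rho_q\}$.

**Theorem 3 (PAC guarantee and sample complexity; Anonymous, 2026).** *Suppose $0<\delta<1/e$, $\zeta>0$, $\rho_q>0$, and $\dot\mu(\phi^\top\theta_D)\ge\kappa_0>0$ for all $\phi\in\Phi$. With probability at least $1-\delta$,* WIT-BOTELIM *gives a correct output and*
$$\begin{aligned}\tau=O\Bigg(&R_q\frac{d^2}\zeta+(1+\zeta)\kappa_0^{-1}d^2\log\frac N\delta+(1+\zeta)\kappa_0^{-1}d\log^2\frac N\delta\\&+(1+\zeta)\sum_{r=1}^{R_q}\bigg[\frac{4^r\overline P_{R,r}}{\gamma^2}\log\frac{r^2(1+|\overline{\mathcal Y}_{R,r}|)}\delta+\overline P_{D,r}\log\frac{r^2\max\{K,N\}}\delta\bigg]\Bigg).\end{aligned}$$

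The implied constant is absolute, provided that for $d=1$ the factor $d^2/\zeta$ is read as the minimum batch size $\lceil1/\zeta\rceil$. The source also assumes $\|\phi\|_2\le1$ on $\Phi$, which we do not need. The proof is in Appendix B.

**Comparison with existing works.** The source reaches Theorem 3 through its Lemmas 13–27 and imports five of them without proof, including the logistic confidence, burn-in and phase guarantees. Those three rest on Theorem 1 of Jun et al. (2021). Its proof expresses the MLE through a random mean-value matrix, expands the inverse of that matrix, bounds the norm of the score by a covering argument, and solves an implicit inequality for the largest prediction error. Lemma 4 needs none of these four steps.

Lemma 4 does not replace their theorem in general, because its leverage hypothesis is stronger. This costs nothing here: the batch weights already contain the product $\Gamma_r\ell_r\ge64d\lambda_r$.

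## 4 CONCLUSION

The guarantee of WIT-BOTELIM follows from a fixed-point lemma, a union bound and a deterministic argument about intervals. The fixed-point lemma does not use the pairwise structure of duels, so it applies to any fixed logistic design that meets its leverage condition.

## A PROOF OF THE LOWER BOUND

We use the standard change of measure (Kaufmann et al., 2016, Lemma 1). For two instances and an event $E$ determined by time $\tau$,
$$\sum_a\mathbb E[\text{number of queries of }a]\ \mathrm{KL}_a\ \ge\ \mathrm{kl}(\mathbb P(E),\mathbb P'(E)),$$
where $\mathrm{KL}_a$ is the divergence of the response to query $a$ under the first instance from that under the second.

Assume $\mathbb E[\tau]<\infty$, and fix $i\in\mathcal S_\varepsilon$ and a modality $m$. Suppose $E$ has probability at least $p>\delta$ under the true instance, and at most $\delta$ under every instance in which $\Delta_i\ge\varepsilon$. Let $n_m$ be the expected number of modality-$m$ queries. Let $A:=\mathbb E\sum zz^\top$, where the sum runs over their vectors $z$.

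Shifting $\theta_m$ by $h$ gives a query $z$ divergence at most $(z^\top h)^2/c_m$, with $c_R=2$ and $c_D=8$. For duels, this holds because the divergence is a first-order Taylor remainder of $\log(1+e^a)$, whose second derivative is at most $1/4$.

Put $y_k:=x_k-x_i$, $g_k:=\varepsilon-y_k^\top\theta_m>0$ and $\beta:=c_m\mathrm{kl}(p,\delta)>0$. If $y_k^\top h=g_k$, the shifted instance has $\Delta_i\ge\varepsilon$, so $h^\top Ah\ge\beta$. By homogeneity,
$$h^\top Ah\ \ge\ \beta\,(y_k^\top h)^2/g_k^2\qquad\text{for all }h\in\mathbb R^d\text{ and }k\ne i.$$
The $y_k$ span $\mathbb R^d$, so $A\succ0$, and hence $A=n_mM_m(\nu)$ for some $\nu\in\mathfrak D_m$. Taking $h=A^{-1}y_k$ gives $n_m\ge\beta\|y_k\|^2_{M_m(\nu)^{-1}}/g_k^2$ for every $k\ne i$. Thus
$$n_m\ge c_m\,\mathrm{kl}(p,\delta)\,H_i^m.$$

In mode all, let $E$ be the event that the output is the true $\mathcal S_\varepsilon$. Then $p=1-\delta$ works for every $i\in\mathcal S_\varepsilon$. In mode one, let $i$ be the most likely output within $\mathcal S_\varepsilon$, let $E$ be the event of returning it, and take $p=(1-\delta)/s$. In both cases, $\mathbb E[\tau]=n_R+n_D$ gives Theorem 1. ∎

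## B ANALYSIS OF WIT-BOTELIM

### B.1 STATISTICAL PRIMITIVES

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Section 2.8). If $X_s$ are independent and centered, with $|X_s|\le b$ and total variance $v$, then
$$\mathbb P\Big(\Big|\sum_sX_s\Big|>\sqrt{2v\lambda}+\tfrac23b\lambda\Big)\le2e^{-\lambda}.$$

Since $|\ddot\mu|=\dot\mu\,|1-2\mu|\le\dot\mu$, the function $\log\dot\mu$ is 1-Lipschitz. As $e^{1/4}<4/3$, this and Taylor's theorem give, for $|u|\le1/4$,
$$\tfrac34\dot\mu(a)\le\dot\mu(a+u)\le\tfrac43\dot\mu(a),\qquad|\mu(a+u)-\mu(a)-\dot\mu(a)u|\le\dot\mu(a)u^2.\tag{5}$$
Call $\vartheta$ *near* if $|\phi^\top(\vartheta-\theta_D)|\le1/4$ for all $\phi\in\Phi$. For a near $\vartheta$, (5) implies
$$\tfrac34V_D(\theta_D)\preceq V_D(\vartheta)\preceq\tfrac43V_D(\theta_D),\qquad\text{and likewise for }H_D(\nu,\cdot).\tag{6}$$

**Lemma 4 (Logistic confidence).** *Fix $\lambda>0$ and a dueling batch $\phi_1,\dots,\phi_n\in\Phi$ such that $V:=V_D(\theta_D)\succ0$ and $\|\Phi\|^2_{V^{-1}}\le1/(64d\lambda)$. With probability at least $1-2Ne^{-\lambda}$, the MLE $\widehat\theta$ exists, is unique, and satisfies*
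$$|\phi^\top(\widehat\theta-\theta_D)|\le2\sqrt\lambda\,\|\phi\|_{V^{-1}}\le\tfrac14\qquad\text{for all }\phi\in\Phi.$$

*Proof.* The change of coordinates $\phi\mapsto V^{-1/2}\phi$, $\vartheta\mapsto V^{1/2}\vartheta$ preserves the statement, so assume $V=I$. Then $\|\phi\|\le\xi:=1/(8\sqrt{d\lambda})$ on $\Phi$. The response $Y_s$ has variance $w_s:=\dot\mu(\phi_s^\top\theta_D)$, and $\sum_sw_s\phi_s\phi_s^\top=I$ gives
$$\sum_sw_s(\phi^\top\phi_s)^2=\|\phi\|^2,\qquad\sum_sw_s\|\phi_s\|^2=d.\tag{7}$$

Let $S(h):=\sum_s\big(Y_s-\mu(\phi_s^\top(\theta_D+h))\big)\phi_s$ be the gradient of the log-likelihood at $\theta_D+h$. The log-likelihood is strictly concave, so a zero of $S$ gives its unique maximizer. It therefore suffices to find a fixed point of $T(h):=h+S(h)$ in the polytope
$$B:=\{h:|\phi^\top h|\le2\sqrt\lambda\,\|\phi\|\text{ for all }\phi\in\Phi\}.$$
Note that $|\phi^\top h|\le2\sqrt\lambda\,\xi\le1/4$ on $B$. Because $h=\sum_sw_s(\phi_s^\top h)\phi_s$, we can write
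$$T(h)=S(0)-\sum_se_s\phi_s,\qquad e_s:=\mu(\phi_s^\top(\theta_D+h))-\mu(\phi_s^\top\theta_D)-w_s\phi_s^\top h.$$

*Noise.* The sum $\phi^\top S(0)$ has independent centered terms bounded by $\xi\|\phi\|$, and its variance is $\|\phi\|^2$ by (7). By Bernstein's inequality, with probability at least $1-2Ne^{-\lambda}$, every $\phi\in\Phi$ satisfies
$$|\phi^\top S(0)|\le\big(\sqrt2+\tfrac1{12}\big)\sqrt\lambda\,\|\phi\|\le\tfrac32\sqrt\lambda\,\|\phi\|.$$

*Remainder.* For $h\in B$, (5) gives $|e_s|\le w_s(\phi_s^\top h)^2\le4\lambda\xi\,w_s\|\phi_s\|$. By Cauchy–Schwarz and (7),
$$\Big|\sum_se_s\,\phi^\top\phi_s\Big|\le4\lambda\xi\sum_sw_s\|\phi_s\|\,|\phi^\top\phi_s|\le4\lambda\xi\sqrt d\,\|\phi\|=\tfrac12\sqrt\lambda\,\|\phi\|.$$

Adding the two bounds shows that $T(B)\subseteq B$. On the closed convex set $B$, the Jacobian of $T$ is $I-V_D(\theta_D+h)$, whose operator norm is at most $1/3$ by (6). So $T$ is a contraction of $B$ and has a fixed point there. ∎

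### B.2 VALIDITY OF FUSED ELIMINATION

*Proof of Lemma 2.* An arm $j$ that is optimal for modality $m$ is never deleted in step 3, because (3) gives
$$(x_k-x_j)^\top\widehat\theta_{m,r}\le(x_k-x_j)^\top(\widehat\theta_{m,r}-\theta_m)\le\mathrm{CR}_{m,r}(x_k-x_j),$$
and likewise in earlier phases. Hence $\Delta_{m,i}=\max_{j\in W_{m,r}}(x_j-x_i)^\top\theta_m$. For $i\in G_{m,r}$, each direction in this maximum is zero or lies in $\mathcal Y_{m,r}$, so $|\widehat\Delta_{m,i}-\Delta_{m,i}|\le\gamma_r$. As gaps are nonnegative, $[L_{m,i},U_{m,i}]$ contains $\Delta_{m,i}$, and its length is at most $2\gamma_r$.

The intervals of earlier phases contain their gaps for the same reason. Every $i\in K^+_{m,r}$ passed the test $U_{\bar m,i}<L_{m,i}$ in some phase, so $\Delta_{\bar m,i}<\Delta_{m,i}=\Delta_i$. In particular, the two bottleneck sets are disjoint and step 5 is well defined. In both of its cases, $[L_i,U_i]$ contains $\Delta_i$ and has length at most $2\gamma_r$.

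All decisions are therefore correct. For an undecided arm, $[L_i,U_i]$ also contains $\varepsilon$, which proves the first part of (4).

Now let $i\in G_{m,r+1}$, so that $i\notin K^+_{\bar m,r}$. If $i\in K_{m,r}$, then $\Delta_{\bar m,i}-\Delta_{m,i}<0$. Otherwise $i$ was tested in step 5 and $L_{\bar m,i}\le U_{m,i}$, so
$$\Delta_{\bar m,i}\le L_{\bar m,i}+2\gamma_r\le U_{m,i}+2\gamma_r\le\Delta_{m,i}+4\gamma_r.\qquad∎$$

### B.3 SIMULTANEOUS GOOD EVENT

**Lemma 5 (Good event).** *Under the hypotheses of Theorem 3, with probability at least $1-\delta$, every dueling estimate exists and is near, and every executed phase is accurate.*

*Proof.* *Burn-in.* At a design $\nu$ maximizing $\log\det M_D(\nu)$, the derivative towards the point mass at $\phi$ is $\|\phi\|^2_{M_D(\nu)^{-1}}-d\le0$. Hence $\|\Phi\|^2_{M_D(\nu_0)^{-1}}\le d$, which is the argument of Kiefer & Wolfowitz (1960). By (2), $V:=V_D(\theta_D)\succeq\kappa_0t_0M_D(\nu_0)$, so $\|\Phi\|^2_{V^{-1}}\le1/(3\Gamma_0\ell_0)$. By (1), Lemma 4 applies with $\lambda=\lambda_0$. Thus $\widehat\theta_{D,0}$ exists and is near, except with probability $\alpha_0$.

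Now condition on a history that reaches phase $r$ with $\widehat\theta_{D,r-1}$ near. This fixes the batches of the phase. A modality that is not sampled needs no argument.

*Dueling batch.* Let $\nu$ be its design, $H:=H_D(\nu,\widehat\theta_{D,r-1})$, and $P$ the design value. By (6), (2) and (1),
$$V:=V_D(\theta_D)\succeq\tfrac34V_D(\widehat\theta_{D,r-1})\succeq\tfrac94\ell_rPH\succeq\lambda_rPH.$$
The two branches in the definition of $P$ then give
$$\|\Phi\|^2_{V^{-1}}\le\frac1{\Gamma_r\lambda_r}\le\frac1{64d\lambda_r},\qquad\|\mathcal Y_{D,r}\|^2_{V^{-1}}\le\frac{\gamma_r^2}{2.4^2\lambda_r}.$$
By Lemma 4, except with probability $\alpha_r$, the estimate $\widehat\theta_{D,r}$ is near and its error in each direction $\phi\in\pm\Phi$ is at most $2\sqrt{\lambda_r}\|\phi\|_{V^{-1}}$. On $\mathcal Y_{D,r}\subseteq\pm\Phi$, this is at most $\gamma_r$. It is also at most $\mathrm{CR}_{D,r}(\phi)$, because $V^{-1}\preceq\frac43V_D(\widehat\theta_{D,r})^{-1}$ by (6) and $2\sqrt{4/3}<3.6$. So (3) holds for $D$.

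*Reward batch.* The error $y^\top(\widehat\theta_{R,r}-\theta_R)$ is a fixed linear combination of the noises, with squared coefficients summing to $\|y\|^2_{V_R^{-1}}$. Its absolute value therefore exceeds $\sqrt{2\lambda}\,\|y\|_{V_R^{-1}}$ with probability at most $2e^{-\lambda}$. On $\Phi$, take $\lambda=\lambda_r$, so that this threshold is $\mathrm{CR}_{R,r}$. On $\mathcal Y_{R,r}$, take $\lambda=\log(2|\mathcal Y_{R,r}|/\alpha_r)$, so that it is at most $\gamma_r$ by (2). Thus (3) holds for $R$, except with probability $2\alpha_r$.

Summing over the stage at which the first failure occurs, the total failure probability is at most $\alpha_0+3\sum_{r\ge1}\alpha_r=7\delta/8$. ∎

### B.4 PROOF OF THEOREM 3

Work on the event of Lemma 5, where Lemma 2 applies to every executed phase.

*Correctness and stopping.* All acceptances and rejections are correct, so any output is correct. Suppose phase $R_q$ is reached. By (4), every arm with $|\Delta_i-\varepsilon|\ge\rho_q$ has been decided when it ends. If $q=\mathrm{one}$ and $\mathcal S_\varepsilon\ne\emptyset$, these arms include a member of $\mathcal S_\varepsilon$, which is accepted. In the other cases they include all arms. Either way, the algorithm stops by phase $R_q$.

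*Cost.* By (4), $G_{m,r}\subseteq\overline G_{m,r}$, and hence $\mathcal Y_{m,r}\subseteq\overline{\mathcal Y}_{m,r}$. Design values increase with the direction set, and $\widehat\theta_{D,r-1}$ is near. With (6), this gives
$$P_R(\mathcal Y_{R,r})\le\overline P_{R,r},\qquad P_{D,r}(\mathcal Y_{D,r},\widehat\theta_{D,r-1})\le\tfrac43\overline P_{D,r}.$$
Since $\log(1/\delta)>1$, the weights satisfy
$$t_0=O\Big(\kappa_0^{-1}d\Big(d+\log\frac N\delta\Big)\log\frac N\delta\Big),$$
$$t_{R,r}=O\Big(\frac{4^r\overline P_{R,r}}{\gamma^2}\log\frac{r^2(1+|\overline{\mathcal Y}_{R,r}|)}\delta\Big),\qquad t_{D,r}=O\Big(\overline P_{D,r}\log\frac{r^2\max\{K,N\}}\delta\Big).$$
There are at most $2R_q+1$ batches, and one of weight $t$ has at most $1+d^2/\zeta+(1+\zeta)t$ queries. Summing gives the stated bound. The additive $1$ is absorbed by $d^2/\zeta$ when $\zeta\le d^2$, and Appendix B.5 handles larger $\zeta$. ∎

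### B.5 ROUNDING

The source takes the rounding subroutine as given. For completeness, we construct one and account for integer effects when $\zeta$ is large.

**Construction.** Let $A_a$ be the information matrix of the single query $a$. Minimize $\sum_ac_a$ subject to $c\ge0$ and $\sum_ac_aA_a=nM/(1+\zeta)$. The design itself shows that the minimum is at most $n/(1+\zeta)$. This linear program has $p=d(d+1)/2$ equations, so a basic optimal solution has at most $p$ nonzero entries.

Make each query $a$ exactly $\lceil c_a\rceil$ times. This satisfies (2) with fewer than $n/(1+\zeta)+p$ queries. If $\zeta\le3/4$, then $n\zeta/(1+\zeta)\ge4d^2/7\ge p-1$, so the count is at most $n$ and the batch can be padded to size $n$. The count is also at most $n$ when $d=1$. In the remaining cases it exceeds $n$ by less than $d^2$.

**Large $\zeta$.** For $d=1$, the additive $1$ is covered by $\lceil1/\zeta\rceil$. For $d\ge2$, we check that the bound of Theorem 3 absorbs $O(d^2)$ extra queries per batch. This covers both the additive $1$ and the excess above.

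A sampled modality has $\overline{\mathcal Y}_{m,r}\ne\emptyset$. Bounding a maximum below by a weighted sum over the design gives $\|\Phi\|^2_{H_D(\nu,\theta_D)^{-1}}\ge d$, so $\overline P_{D,r}\ge\Gamma_rd\ge d^2$. For rewards, let $M=M_R(\nu)$ and $\bar x:=\sum_j\nu_jx_j$. Since $\bar x\bar x^\top\preceq M$, every arm $i$ satisfies
$$\sum_j\nu_j\|x_j-x_i\|^2_{M^{-1}}\ge d-\|\bar x\|^2_{M^{-1}}\ge d-1,$$
so $\overline P_{R,r}\ge1$. Each batch's own term in the bound is therefore at least $d^2$, except possibly for reward batches with $4^r<d^2$. There are at most $\log_2d\le\log_2N$ of those, and the term $\kappa_0^{-1}d^2\log(N/\delta)$ covers them.
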